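\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\wand}{\mathbin{-\!\!*}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\rds}{\mathit{rds}}
\newcommand{\rec}{\mathit{rec}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\Null}{\mathtt{null}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\obj}{\mathsf{obj}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\Min}{\mathsf{min}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Inh}{\mathsf{Inh}}
\newcommand{\Exh}{\mathsf{Exh}}
\newcommand{\toSL}{\mathsf{sl}}
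\newcommand{\interp}{\mathsf{interp}}
\newcommand{\inhale}{\mathtt{inhale}}
\newcommand{\exhale}{\mathtt{exhale}}
\newcommand{\wpch}{\mathit{wp}_{\mathrm{ch}}}
\newcommand{\wpsl}{\mathit{wp}_{\mathrm{sl}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\pt}[3]{#1\stackrel{#2}{\mapsto}#3}
\newcommand{\mSL}{\models_{\mathrm{SL}}}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\tr}[1]{\lceil #1\rceil}
\newcommand{\seeproof}[1]{\noindent The proof is in Appendix~\ref{#1}.\medskip}
\newcommand{\sketch}[2]{\noindent\emph{Proof sketch:} #1 The full proof is in Appendix~\ref{#2}.\medskip}

\title{The Equivalence of Separation Logic and\\ Self-Framing Implicit Dynamic Frames\\ over Finite Permission Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Separation logic and implicit dynamic frames both control access to the heap by permissions. Parkinson and Summers embedded the intuitionistic, fractional form of the first into the second. They proved that the first-order weakest pre-conditions of Chalice are exact for a fragment without magic wands, disjunction or general implication, and asked whether self-framing assertions can be translated back. We answer this question and remove the restriction on connectives. We work in their logic, which has no recursive predicates or arithmetic on values, and assume that there are infinitely many objects but that each state holds permission to finitely many locations. From any self-framing assertion we compute an equivalent separation logic assertion. We also compute first-order weakest pre-conditions for inhaling and exhaling it, which are exact for every post-condition of the logic. They are finite combinations of those of Chalice, under quantifiers over values and permission amounts. Neither self-framing nor finiteness can be dropped. We obtain no elementary size bound for the general translations, but give a quadratic translation into separation logic for self-framing Chalice assertions.
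\end{abstract}

\section{Introduction}

In separation logic (SL)~\cite{IO01,BCOP05}, a single points-to predicate grants permission to a location and names its value. Implicit dynamic frames (IDF)~\cite{SJP09} separates these two roles: an accessibility predicate grants permission, and heap-dependent expressions describe values. An IDF assertion can serve as a contract when it is \emph{self-framing}, meaning that its truth is unaffected by locations to which no permission is held.

Parkinson and Summers~\cite{PS12} compared the two inside a common logic, Total Heaps Permission Logic (TPL). They showed that SL embeds into the IDF part of TPL. They also showed that, for a restricted SL, the first-order verification conditions of the Chalice verifier~\cite{LM09} coincide with those of separation logic.

This correspondence is limited in two ways. First, it runs in one direction. Whether self-framing IDF assertions can be expressed in SL is left open in~\cite[\S3.12]{PS12}. The difficulties identified there are aliasing, and the way in which wands and implications change the meaning of heap-dependent expressions. Second, the restricted SL has no magic wand, disjunction or additive conjunction. Its implications have boolean guards, and each of its existentials must be witnessed by a field. Later work supports wands by sound algorithms and proof systems~\cite{DPWMS22}, and proves verifiers sound for semantically given assertions~\cite{DSPSM25}. To our knowledge, it provides neither the converse translation nor exact first-order verification conditions for the whole logic.

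In this paper we obtain both, for all self-framing assertions of TPL. Connectives, quantifiers and heap-dependent expressions may be nested freely, and subformulas need not be self-framing. As in~\cite{PS12}, there are no recursive predicates, and values are compared only by equality. We assume infinitely many objects, and permission masks that are non-zero at finitely many locations. The latter assumption is implicit in~\cite{PS12}, and we show that the theorems there need it too.

The results cannot be proved by translating each subformula into an equivalent first-order formula, because some TPL assertions have no such equivalent. We use the fact that a self-framing assertion leaves us free to choose the unowned part of the heap. We choose it to be \emph{rich}, so that every finite pattern of pointers occurs infinitely often. On rich heaps, every assertion turns out to be first-order and to need permission to a bounded number of locations. Self-framing is then used once, for the assertion as a whole, to return to arbitrary heaps.

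\subsubsection*{Outline}
After recalling the logics and explaining our hypotheses (\S\ref{sec:background}), we show that the minimal states of a self-framing assertion have a finite, computable description (\S\ref{sec:minimal}). From this description we derive verification conditions (\S\ref{sec:vc}) and the translation into separation logic (\S\ref{sec:mapping}). We close with related work (\S\ref{sec:related}) and some consequences and limitations (\S\ref{sec:extensions}). Longer proofs are in the appendix.

Under the assumptions above, our contributions are these:
\begin{itemize}
\item We translate every self-framing TPL assertion into an equivalent SL assertion (Theorem~\ref{thm:converse}). Hence SL and self-framing IDF are equally expressive.
\item We extend the weakest pre-condition theorem of~\cite{PS12} from restricted SL to all self-framing assertions, and so to all of SL, by allowing finite choices and first-order quantifiers around the rules of Chalice (Theorem~\ref{thm:vc}).
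\item We give a translation into SL of quadratic size for self-framing Chalice assertions (Proposition~\ref{prop:quadratic}).
\item We show that self-framing and finite masks are both necessary (Propositions~\ref{prop:needframing} and~\ref{prop:needfinite}).
\end{itemize}

\section{Background and Motivation}\label{sec:background}

\subsection{Total Heaps Permission Logic}
The definitions in this subsection and the next two follow~\cite{PS12}.

\begin{definition}[States]
Let $O$ be a countably infinite set of objects, and let $V=O\uplus\mathbb Z\uplus\{\Null\}$ be the set of values. A \emph{location} $\ell=(o,f)$ consists of an object, its \emph{receiver}, and a field name. A \emph{heap} $H$ maps every location to a value. A \emph{mask} $P$ maps every location to a rational in $[0,1]$, and we require $\rds(P)=\{\ell\mid P[\ell]>0\}$ to be finite. A \emph{state} is a triple $(H,P,\sigma)$, where $\sigma$ gives values to variables.
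\end{definition}

To make evaluation total, we put $H[v,f]=\Null$ and $P[v,f]=0$ for $v\notin O$. On masks, $\subseteq$, $\sqcup$ and $-$ denote pointwise order, maximum and difference, and $\emptyset$ is the zero mask. We write $P\perp Q$ if the pointwise sum is at most $1$, and then write $P*Q$ for that sum. The mask $P|_W$ agrees with $P$ on the set $W$ and is zero elsewhere. The mask $P\setminus\ell$ is $P$ with the entry at $\ell$ set to zero.

\begin{definition}[Assertions]
With $n$ an integer and $\pi$ a rational in $(0,1]$, the syntax of TPL is
\[
\begin{array}{l}
e::=x\mid\Null\mid n\qquad\qquad E::=e\mid E.f\\[2pt]
A::=E=E\mid\acc(E.f,\pi)\mid\pt{E.f}{\pi}{E}\mid A*A\mid A\wand A\mid A\wedge A\mid A\vee A\mid A\to A\mid\exists x.\,A
\end{array}
\]
\end{definition}

We abbreviate $\Null=\Null$ by $\true$, $\Null=0$ by $\false$, $A\to\false$ by $\neg A$, $\neg(E=E')$ by $E\neq E'$, and $\exists v.\,\pt{e.f}{\pi}{v}$ by $\pt{e.f}{\pi}{\_}$. The \emph{IDF assertions} are those without points-to predicates.

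\begin{definition}[Semantics]
Expressions are evaluated in $H$ and $\sigma$, with $\sem{E.f}=H[\sem E,f]$. Equality, $\wedge$, $\vee$ and $\exists$ have their usual meanings. The assertion $\acc(E.f,\pi)$ holds if $P[\sem E,f]\ge\pi$, and $\pt{E.f}{\pi}{E'}$ holds if in addition $\sem{E.f}=\sem{E'}$.

A \emph{local extension} of $(H,P)$ is a pair $(H',Q)$ such that $Q\perp P$ and $H'$ agrees with $H$ outside $\rds(Q)\setminus\rds(P)$. We write $(H,P,\sigma)\lhd Q\models A$, and call $Q$ a \emph{minimal extension}, if $H,P*Q,\sigma\models A$ while $H,P*Q',\sigma\not\models A$ for all $Q'\subseteq Q$ with $\rds(Q')\subsetneq\rds(Q)$. Then:
\begin{itemize}
\item $H,P,\sigma\models A_1*A_2$ iff $P=P_1*P_2$ for some $P_1,P_2$ with $H,P_i,\sigma\models A_i$ for $i=1,2$.
\item $H,P,\sigma\models A_1\wand A_2$ iff $H',P*Q,\sigma\models A_2$ for every local extension $(H',Q)$ of $(H,P)$ with $(H',\emptyset,\sigma)\lhd Q\models A_1$.
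\item $H,P,\sigma\models A_1\to A_2$ iff $H',P*Q,\sigma\models A_2$ for every local extension $(H',Q)$ of $(H,P)$ with $(H',P,\sigma)\lhd Q\models A_1$.
\end{itemize}
An assertion is \emph{self-framing} if its truth in any state $(H,P,\sigma)$ is unchanged when $H$ is altered outside $\rds(P)$.
\end{definition}

We call a state $(H,Q,\sigma)$ \emph{minimal for $A$} if $(H,\emptyset,\sigma)\lhd Q\models A$. Minimality concerns the set of readable locations; the amounts in $Q$ may be larger than necessary.

\subsection{Standard Separation Logic}
The \emph{SL assertions} $a$ are those without $\acc$ whose atoms have the forms $e=e'$ and $\pt{e.f}{\pi}{e'}$. Their standard, intuitionistic semantics $h,\sigma\mSL a$ uses finite partial heaps $h$, which give each location in their domain a value and a positive permission. Two such heaps are compatible if, on common locations, their values agree and their permissions sum to at most $1$. In that case $h*h'$ is their union, with permissions added.

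A points-to predicate requires the stated value and at least the stated permission, and $*$ splits the heap. The wand $a_1\wand a_2$ holds in $h$ if $h*h'$ satisfies $a_2$ for every compatible $h'$ that satisfies $a_1$. The implication $a_1\to a_2$ holds in $h$ if every $h*h'$ that satisfies $a_1$ satisfies $a_2$. The other clauses are the usual ones. Truth is preserved from $h$ to $h*h'$.

Let $H\res P$ be the partial heap with domain $\rds(P)$, values from $H$ and permissions from $P$.

\begin{theorem}[Parkinson and Summers {\cite[Theorem 3.20]{PS12}}]\label{thm:ps}
For every SL assertion $a$ and every state, $H,P,\sigma\models a$ iff $H\res P,\sigma\mSL a$. In particular, SL assertions are self-framing.
\end{theorem}

For completeness, Appendix~\ref{app:weak} includes a short proof.

\subsection{Chalice}\label{sec:chalice}
Chalice assertions have the syntax
\[
B::=E=E\mid E\neq E\mid B*B\qquad\qquad p::=B\mid\acc(E.f,\pi)\mid p*p\mid B\to p .
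\]
Verification conditions are \emph{first-order formulas} $\phi$ with two sorts: values, with equality and a predicate $\obj$ for membership of $O$; and rationals, with linear arithmetic. They refer to the heap and the mask through two symbols $\HH$ and $\PP$. There is no quantification over heaps, masks or sets. We write $H,P,\sigma\models\phi$ for their truth in a state, and $\equiv$ for equivalence in all states.

Contracts are checked using the commands $\inhale$ and $\exhale$. Reading $E.f$ as $\HH[E,f]$, and writing $\ell$ for $(E,f)$ and $\mathit{op}$ for either command, their rules are:
\begin{align*}
\wpch(\exhale\ B,\phi)&=B\wedge\phi\\
\wpch(\inhale\ B,\phi)&=B\Rightarrow\phi\\
\wpch(\mathit{op}\ p_1*p_2,\phi)&=\wpch(\mathit{op}\ p_1,\wpch(\mathit{op}\ p_2,\phi))\\
\wpch(\mathit{op}\ B\to p,\phi)&=(B\Rightarrow\wpch(\mathit{op}\ p,\phi))\wedge(\neg B\Rightarrow\phi)\\
\wpch(\exhale\ \acc(E.f,\pi),\phi)&=\PP[\ell]\ge\pi\wedge\phi\{\PP[\ell]:=\PP[\ell]-\pi\}\\
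\wpch(\inhale\ \acc(E.f,\pi),\phi)&=(\PP[\ell]=0\Rightarrow\forall v.\,\phi\{\PP[\ell]:=\pi,\ \HH[\ell]:=v\})\\
&\quad\wedge(0<\PP[\ell]\le1-\pi\Rightarrow\phi\{\PP[\ell]:=\PP[\ell]+\pi\})
\end{align*}
The braces denote substitution of an updated map, which can be expanded by case distinctions. The corresponding rules of separation logic are
\[
\wpsl(\exhale\ A,A')=A*A'\qquad\qquad\wpsl(\inhale\ A,A')=A\wand A' .
\]
To compare the two, let $\interp(A)$ be an auxiliary atomic formula that holds in exactly the states satisfying $A$. The final theorem of~\cite{PS12} (Theorem 5.6) says that
\begin{equation}\label{eq:old}
\interp(\wpsl(\mathit{op}\ a,A'))\equiv\wpch(\mathit{op}\ [a],\interp(A'))
\end{equation}
for a translation $[a]$ into Chalice. Here $A'$ is any TPL assertion, receivers are taken to denote objects, and $a$ belongs to the restricted syntax
\[
a::=b\mid\pt{e.f}{\pi}{e}\mid a*a\mid b\to a\mid\exists v.\,\pt{e.f}{\pi}{v}*a ,
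\]
in which $b$ is a boolean expression that does not read the heap.

\subsection{The Limits of a First-Order Encoding}
Two examples show how far one can hope to extend~\eqref{eq:old}.

\begin{proposition}[Self-Framing is Needed]\label{prop:needframing}
There is a TPL assertion $A$ such that $\wpsl(\exhale\ A,A)$ is equivalent to no first-order formula.
\end{proposition}
\begin{proof}
For distinct fields $f,g,r$, let
\[
A\;=\;\acc(x.g,1)\wand\bigl(x.g.f=\Null\vee\acc(x.g.r,1)\vee\acc(x.g.f.r,1)\bigr).
\]
Consider a heap with one $f$-cycle of length $n\ge3$ and $\Null$ everywhere else. Let $x$ be an object off the cycle. Let $P$ be $1$ on the $r$-fields of the cycle and $0$ elsewhere. For $P_1\subseteq P$, the wand tries every value for $x.g$. So $A$ holds with $P_1$ iff every edge of the cycle has an endpoint $o$ with $P_1[o,r]=1$. Thus $A*A$ holds with $P$ iff the cycle has two disjoint vertex covers, that is, iff $n$ is even.

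A first-order formula cannot distinguish sufficiently long cycles, by the usual Ehrenfeucht--Fra\"iss\'e argument~\cite{Libkin04}. Moves off the cycle, including moves in the sort of rationals, are simply copied.
\end{proof}

Finiteness of masks is not part of the definitions in~\cite{PS12}, but Lemma 3.9 of that paper obtains minimal extensions by induction on $\rds(P)$. The assumption cannot be avoided.

\begin{proposition}[Finite Masks are Needed]\label{prop:needfinite}
Suppose that infinite masks and infinite partial heaps are admitted. Then:
\begin{enumerate}[(1)]
\item Theorem~\ref{thm:ps} and equivalence~\eqref{eq:old} both fail;
\item some self-framing TPL assertion agrees with the standard semantics of no SL assertion;
\item for some SL assertion $a$, no first-order formula is equivalent to $\wpsl(\exhale\ a,\true)$.
\end{enumerate}
\end{proposition}
\sketch{Two nested wands can say that all but finitely many $f$-fields are readable. This property is satisfiable and has no minimal states.}{app:finite}

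Masks are finite everywhere else in the paper.

\section{The Minimal States of an Assertion}\label{sec:minimal}

\subsection{Overview of Our Approach}
We introduce first-order formulas in which permissions occur only positively. On rich heaps, such a formula needs permission to a bounded number of locations, even if it contains universal quantifiers. This bound lets us replace the quantification over masks in $*$, $\wand$ and $\to$ by quantification over tuples of objects. The result is again a positive formula, so the argument can proceed by induction.

We fix the assertion to be translated. Let $F$ be a finite non-empty set containing its fields. Let $K\subseteq\mathbb Z\cup\{\Null\}$ be a finite set containing $\Null$ and its constants. Let $N$ be a common denominator of its permission amounts.

\subsection{Implication and Weakening}
The current mask occurs on both sides of the clause for implication. The following description of failure will allow us to remove the negative occurrence.

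\begin{lemma}[Weakening and Failure of Implications]\label{lem:weak}\mbox{}
\begin{enumerate}[(1)]
\item If $H,P,\sigma\models A$ and $P\subseteq P'$, then $H,P',\sigma\models A$.
\item $H,P,\sigma\not\models A_1\to A_2$ iff there are a heap $H'$ and a mask $R\supseteq P$ such that, for $D=\{\ell\mid H'[\ell]\ne H[\ell]\}$:
\begin{enumerate}[(a)]
\item $P[\ell]=0$ for all $\ell\in D$;
\item $H',R,\sigma\models A_1$;
\item $H',R\setminus\ell,\sigma\not\models A_1$ for all $\ell\in D$;
\item $H',R,\sigma\not\models A_2$.
\end{enumerate}
\end{enumerate}
\end{lemma}
\seeproof{app:weak}

Part (1) is Proposition 3.13 of~\cite{PS12}.\footnote{We prove it afresh because the argument there uses the claim (Lemma 3.11) that raising the non-zero amounts of a minimal extension keeps it minimal. This fails for $\acc(x.f,1)\vee(\acc(x.f,\frac12)*\acc(x.g,\frac12))$ when the amounts $(\frac12,\frac12)$ are raised to $(1,\frac12)$.} It has two consequences that we use freely. Minimality can be tested by deleting one location at a time. Also, $A$ holds in $(H,P,\sigma)$ iff $(H,Q,\sigma)$ is minimal for $A$ for some $Q\subseteq P$.

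\subsection{Positive Formulas}

\begin{definition}[Positive Formulas and Heap Formulas]
\emph{Terms} $t$ are built from value variables and constants in $K$ by the operations $\HH[t,f]$, for $f\in F$. The \emph{heap literals} are $t=t'$, $\obj(t)$ and their negations. The \emph{permission atoms} are $\PP[t,f]\ge\theta$ and $\PP[t,f]>\theta$, where $f\in F$ and $\theta$ is an integer multiple of $1/N$. \emph{Positive formulas} are built from heap literals and permission atoms using $\wedge$, $\vee$, and both quantifiers over values. A \emph{heap formula} is a positive formula without permission atoms.
\end{definition}

Positive formulas remain true when the mask grows. Heap formulas are closed under negation, by De Morgan's laws.

\begin{definition}[Levels and Schemes]
A \emph{level} is a singleton $\{j/N\}$ with $1\le j\le N$, or an open rational interval $(j/N,(j+1)/N)$ with $0\le j<N$. A \emph{scheme} $s$ of length $n\ge0$ is a list $(f_1,I_1),\dots,(f_n,I_n)$ of fields in $F$ and levels. It comes with fresh variables $y_1,\dots,y_n$ and $z_1,\dots,z_n$.

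The heap formula $\ok_s$ says that each $y_i$ is an object and that the pairs $(y_i,f_i)$ are distinct. Given an environment $\sigma$ satisfying $\ok_s$, write $\ell_i=(\sigma(y_i),f_i)$. An \emph{instance} of $s$ is then a mask $Q$ with $\rds(Q)=\{\ell_1,\dots,\ell_n\}$ and $Q[\ell_i]\in I_i$ for all $i$.
\end{definition}

There are finitely many schemes of each length. Every mask with $n$ readable locations, all in $O\times F$, is an instance of one of them under a suitable environment.

\begin{lemma}[Symbolic Operations]\label{lem:ops}
Given a positive formula $\phi$, a scheme $s$ of length $n$, an index $j\le n$ and a set $J\subseteq\{1,\dots,n\}$, one can compute positive formulas with the following meanings in every state $(H,P,\sigma)$ that satisfies $\ok_s$:
\begin{center}
\begin{tabular}{ll}
$\phi^{s}$ & $\phi$ holds with mask $Q$;\\
$\phi^{\sqcup s}$ & $\phi$ holds with mask $P\sqcup Q$;\\
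$\phi^{\setminus j}$ & $\phi$ holds with mask $P\setminus\ell_j$;\\
$\phi^{-s}$ & $\phi$ holds with mask $P-Q$, for some instance $Q\subseteq P$ of $s$;\\
$\phi^{+s}$ & $\phi$ holds with mask $P*Q$, for every instance $Q\perp P$ of $s$;\\
$[J]\phi$ & $\phi$ holds after storing $\sigma(z_i)$ at $\ell_i$ for each $i\in J$.
\end{tabular}
\end{center}
In the first two lines $Q$ is any instance of $s$, and the choice does not matter. Moreover, $\phi^s$ is a heap formula.
\end{lemma}
\seeproof{app:ops}

In particular, the heap formula
\[
\Min_s(\phi)\;=\;\phi^s\wedge\bigwedge_{j\le n}\neg(\phi^{\setminus j})^s
\]
says that the instances of $s$ satisfy $\phi$, and cease to do so if any location is deleted.

\subsection{Rich Heaps and Bounded Footprints}
Consider the positive formula $\forall x.\,\HH[x,f]\ne x\vee\PP[x,g]>0$. It needs one readable location for each $f$-loop in the heap, so there is no bound that works for all heaps. If the heap has infinitely many loops, however, no finite mask satisfies the formula at all. Rich heaps have this effect for every pattern of pointers.

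\begin{definition}[Rich Heaps]
A \emph{request} consists of a finite set $X$ of names, disjoint from $V$, and a partial map $\eta$ from $X\times F$ to $X\cup V$. A \emph{solution} in $H$ is an injection $\rho:X\to O$ such that $H[\rho(w),f]=\rho(\eta(w,f))$ whenever $\eta(w,f)$ is defined, where $\rho$ is extended by the identity on $V$. The heap $H$ is \emph{rich} if, for every request and every finite $U\subseteq V$, there is a solution with $\rho(X)\cap U=\emptyset$.
\end{definition}

A \emph{renaming} is a permutation $\rho$ of $V$ that fixes each member of $K$ and maps $O$ onto $O$. It acts on heaps by $(\rho H)[\rho(o),f]=\rho(H[o,f])$.

\begin{lemma}[Properties of Rich Heaps]\label{lem:rich}\mbox{}
\begin{enumerate}[(1)]
\item Rich heaps exist. Richness is preserved by renamings and by changing finitely many locations.
\item From a heap formula one can compute a quantifier-free heap formula, with no new free variables, that is equivalent to it on all rich heaps.
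\item A closed heap formula has the same truth value on all rich heaps, and this value is computable.
\end{enumerate}
\end{lemma}
\seeproof{app:rich}

This lemma adapts the known quantifier elimination for existentially closed structures~\cite{Winkler75,Jerabek}. The next lemma is the central step of our argument.

\begin{lemma}[Bounded Footprints]\label{lem:bound}
From a positive formula $\phi$ one can compute a number $k(\phi)$ with the following property. If $H$ is rich and $H,P,\sigma\models\phi$, then $H,P|_W,\sigma\models\phi$ for some $W\subseteq\rds(P)\cap(O\times F)$ with $|W|\le k(\phi)$.
\end{lemma}
\sketch{Only $\forall x.\,\phi$ is difficult. We classify the values of $x$ by the heap near them, and choose a footprint for one member of each class that lies as far from $\rds(P)$ as possible. This footprint also works for the other members of the class, unless they can reach values near it. We then refine the classes and repeat. Each value reaches boundedly many others in a bounded number of steps, so a bounded number of rounds suffices.}{app:bound}

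\subsection{Eliminating the Connectives}
For a scheme $s$ and a set $J$ of its indices, put
\[
\All_{s,J}(\psi)\;=\;\forall\bar y\,\bar z.\ \neg\ok_s\vee\bigvee_{i\in J}\PP[y_i,f_i]>0\vee[J]\psi .
\]
This says that $\psi$ holds for every choice of the $\ell_i$ in which those indexed by $J$ are unreadable, after arbitrary values have been stored in the latter. It is positive if $\psi$ is.

\begin{definition}[Translation into Positive Formulas]\label{def:tr}
The formula $\tr A$ is defined by recursion. Atoms are translated by writing out their semantics, and the translation commutes with $\wedge$, $\vee$ and $\exists$. For the other connectives, let $\phi_i=\tr{A_i}$. Let $s$ range over the schemes of length at most $k(\phi_1)$, and $J$ over the sets of indices of $s$. Then
\begin{align*}
\tr{A_1*A_2}&=\bigvee_s\exists\bar y.\ \ok_s\wedge\phi_1^s\wedge\phi_2^{-s}\\
\tr{A_1\wand A_2}&=\bigwedge_{s,J}\All_{s,J}\bigl(\neg\Min_s(\phi_1)\vee\phi_2^{+s}\bigr)\\
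\tr{A_1\to A_2}&=\bigwedge_{s,J}\All_{s,J}\Bigl(\neg\phi_1^s\vee\bigvee_{j\in J}(\phi_1^{\setminus j})^{\sqcup s}\vee\phi_2^{\sqcup s}\Bigr)
\end{align*}
\end{definition}

Only heap formulas are negated here. Hence $\tr A$ is positive, and Lemma~\ref{lem:bound} applies at the next step of the recursion. The free variables of $\tr A$ are among those of $A$.

\begin{theorem}[TPL is First-Order on Rich Heaps]\label{thm:rich}
For every TPL assertion $A$ and every state $(H,P,\sigma)$ with $H$ rich, $H,P,\sigma\models A$ iff $H,P,\sigma\models\tr A$.
\end{theorem}
\sketch{Induction on $A$. Lemma~\ref{lem:bound} bounds the masks that must be considered for $A_1$, and Lemma~\ref{lem:weak}(2) handles implication.}{app:tr}

\subsection{Returning to Arbitrary Heaps}
Let $\bar x$ list the free variables of $A$.

\begin{definition}[Diagrams]
A \emph{diagram} $\delta=(s,\gamma)$ consists of a scheme $s$ and a formula $\gamma$. The formula is the conjunction of $\ok_s$ with literals that decide $t=t'$ and $\obj(t)$ for all $t,t'$ among $\bar x,\bar y,\bar z$ and $K$. A state $(H,Q,\sigma)$ \emph{matches} $\delta$ if $\sigma$ can be extended to $\bar y,\bar z$ so that $\gamma$ holds, $Q$ is an instance of $s$, and $H[\ell_i]=\sigma(z_i)$ for all $i$.
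\end{definition}

\begin{theorem}[Finite Description of Minimal States]\label{thm:diagrams}
From a self-framing TPL assertion $A$ one can compute a finite set $\Delta(A)$ of diagrams such that a state, with any heap and a finite mask, is minimal for $A$ iff it matches a member of $\Delta(A)$.
\end{theorem}
\begin{proof}
Let $\Delta(A)$ consist of the diagrams $(s,\gamma)$, with $s$ of length at most $k(\tr A)$, for which
\begin{equation}\label{eq:sentence}
\exists\bar x\,\bar y\,\bar z.\ \gamma\wedge\bigwedge_i\HH[y_i,f_i]=z_i\wedge\Min_s(\tr A)
\end{equation}
is true on rich heaps. This set is computable by Lemma~\ref{lem:rich}(3). Since $A$ is self-framing, altering $H$ outside $\rds(Q)$ affects its truth neither with $Q$ nor with any $Q\setminus\ell$. So such an alteration does not affect whether $(H,Q,\sigma)$ is minimal. It does not affect matching either.

Suppose that $(H,Q,\sigma)$ is minimal. By Lemma~\ref{lem:rich}(1), some rich heap agrees with $H$ on $\rds(Q)$, so we may assume that $H$ is rich. By Theorem~\ref{thm:rich}, Lemma~\ref{lem:bound} and minimality, $\rds(Q)$ is a subset of $O\times F$ of size at most $k(\tr A)$. Listing these locations, their levels and their contents gives a diagram that the state matches. The state itself supplies witnesses for~\eqref{eq:sentence}.

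Conversely, suppose that $(H,Q,\sigma)$ matches $(s,\gamma)\in\Delta(A)$, and extend $\sigma$ accordingly. Take a rich heap $H_1$ and an environment $\sigma_1$ witnessing~\eqref{eq:sentence}. Both environments satisfy $\gamma$, so some renaming $\rho$ carries $\sigma_1$ to $\sigma$ on $\bar x,\bar y,\bar z$. Heap formulas are invariant under renamings. Hence the rich heap $\rho H_1$ satisfies the body of~\eqref{eq:sentence} under $\sigma$. By Theorem~\ref{thm:rich}, $(\rho H_1,Q,\sigma)$ is minimal for $A$. Finally, $\rho H_1$ and $H$ both hold $\sigma(z_i)$ at each $\ell_i$, so $(H,Q,\sigma)$ is minimal too.
\end{proof}

For example, consider the following wand from~\cite{DPWMS22}, with $x,u,w$ distinct objects:
\[
\bigl(\acc(x.f,1)*(x.f=u\vee x.f=w)\bigr)\wand\bigl(\acc(x.f,1)*\acc(x.f.g,1)\bigr).
\]
Its diagrams are of two kinds. Those of the first kind have the single location $x.f$, at any level, which makes the wand vacuously true. Those of the second kind have the locations $u.g$ and $w.g$, both at level $\{1\}$.

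\section{Verification Conditions}\label{sec:vc}
Each diagram can be handed to Chalice once its receivers, values and amounts have been chosen. When exhaling, one successful choice is enough. When inhaling, all choices must be considered.

\begin{definition}[Encoding of Inhale and Exhale]
For a diagram $\delta=(s,\gamma)$ of length $n$, take fresh rational variables $q_1,\dots,q_n$ and put
\begin{align*}
g_\delta&=\gamma\wedge q_1\in I_1\wedge\dots\wedge q_n\in I_n\\
p_\delta&=\acc(y_1.f_1,q_1)*y_1.f_1=z_1*\dots*\acc(y_n.f_n,q_n)*y_n.f_n=z_n
\end{align*}
with $p_\delta=\true$ if $n=0$. For self-framing $A$, and with $\bar y,\bar z,\bar q$ chosen fresh for $\phi$, define
\begin{align*}
\Exh_A(\phi)&=\bigvee_{\delta\in\Delta(A)}\exists\bar y\,\bar z\,\bar q.\ g_\delta\wedge\wpch(\exhale\ p_\delta,\phi)\\
\Inh_A(\phi)&=\bigwedge_{\delta\in\Delta(A)}\forall\bar y\,\bar z\,\bar q.\ g_\delta\Rightarrow\wpch(\inhale\ p_\delta,\phi)
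\end{align*}
\end{definition}

The rules of \S\ref{sec:chalice} are used unchanged, with the variables $q_i$ in place of constant amounts. The diagrams depend only on $A$, so one encoding serves for all post-conditions.

\begin{theorem}[Exact Weakest Pre-conditions for All Connectives]\label{thm:vc}
Let $A$ be a self-framing TPL assertion and $A'$ any TPL assertion. In all states with finite masks,
\begin{align*}
\interp(\wpsl(\exhale\ A,A'))&\equiv\Exh_A(\interp(A'))\\
\interp(\wpsl(\inhale\ A,A'))&\equiv\Inh_A(\interp(A')).
\end{align*}
\end{theorem}
\begin{proof}
Fix a state $(H,P,\sigma)$. By a \emph{choice} we mean a diagram $\delta\in\Delta(A)$ together with values of $\bar y,\bar z,\bar q$ that satisfy $g_\delta$. A choice determines distinct locations $\ell_i$, the mask $Q$ with amount $q_i$ at each $\ell_i$ and zero elsewhere, and the heap $H'$ obtained from $H$ by storing $z_i$ at each $\ell_i$.

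For a given choice, $\wpch(\exhale\ p_\delta,\phi)$ holds iff $Q\subseteq P$, $H'=H$, and $\phi$ holds in $(H,P-Q,\sigma)$. By Theorem~\ref{thm:diagrams}, the masks arising from choices with $H'=H$ are exactly those for which $(H,Q,\sigma)$ is minimal for $A$. So $\Exh_A(\interp(A'))$ says that $A'$ holds with $P-Q$ for some such $Q\subseteq P$. This implies $A*A'$. Conversely, let $P=P_1*P_2$ witness $A*A'$, and take $Q\subseteq P_1$ minimal for $A$. Then $P-Q\supseteq P_2$, so $A'$ holds with $P-Q$ by weakening.

For inhale, consider the two conjuncts of $p_\delta$ that concern $\ell_i$. If $P[\ell_i]=0$, they grant $q_i$ and set the value to $z_i$. If $P[\ell_i]>0$, they assume $P[\ell_i]+q_i\le1$ and $H[\ell_i]=z_i$, and add $q_i$. As the locations are distinct, $\wpch(\inhale\ p_\delta,\phi)$ therefore says: if $(H',Q)$ is a local extension of $(H,P)$, then $\phi$ holds in $(H',P*Q,\sigma)$.

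A local extension changes the heap only within $\rds(Q)$. Hence, by Theorem~\ref{thm:diagrams}, the local extensions that arise from choices are exactly those with $(H',\emptyset,\sigma)\lhd Q\models A$. Quantifying over all choices gives the semantics of $A\wand A'$.
\end{proof}

The auxiliary predicate $\interp$ can now be removed altogether.

\begin{corollary}[Purely First-Order Verification Conditions]\label{cor:fo}
Let $C$ be a finite sequence of inhales and exhales of self-framing assertions, and let $A'$ be self-framing. One can compute a first-order formula, without $\interp$, that is equivalent to $\wpsl(C,A')$ in all states with finite masks. If all these assertions are in SL, the formula holds in $(H,P,\sigma)$ iff $H\res P,\sigma\mSL\wpsl(C,A')$.
\end{corollary}
\begin{proof}
By weakening, $A'$ is equivalent to $A'*\true$, and so to the first-order formula $\Exh_{A'}(\true)$. Apply Theorem~\ref{thm:vc} to the commands from last to first. This is legitimate because $\Inh$ and $\Exh$ evaluate their argument only in states with finite masks, and so respect $\equiv$. The last claim follows from Theorem~\ref{thm:ps}.
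\end{proof}

\begin{remark}
Our encoding adds variable amounts and existential choice to Chalice, and both are needed. For an object $x$, the assertion $\pt{x.f}{1}{\_}\wand\false$ holds iff some positive permission to $x.f$ is held. No finite stock of positive constant amounts captures this.

As for choice, the rules of \S\ref{sec:chalice} distribute over conjunction of post-conditions, whereas exhaling $A=\acc(x.f,1)\vee\acc(x.g,1)$ does not. A state with full permission to both fields satisfies $A*\acc(x.f,1)$ and $A*\acc(x.g,1)$, but not $A*(\acc(x.f,1)\wedge\acc(x.g,1))$. This is the angelic choice in the semantics of exhale given by Dardinier \emph{et al.}~\cite{DSPSM25}. Theorem~\ref{thm:vc} shows that in our setting it can range over tuples of bounded length.
\end{remark}

\section{Mapping Implicit Dynamic Frames into Separation Logic}\label{sec:mapping}

\subsection{Arbitrary Self-Framing Assertions}
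It remains to express diagrams in SL. In the standard semantics, $\neg(\pt{e.f}{1}{\_})$ holds exactly when $e$ is not an object, since any partial heap can be extended to full permission at a given location. Also, $\neg$ is ordinary negation on assertions whose truth does not depend on the heap. We may therefore read $\obj(e)$ as $\neg\neg(\pt{e.f}{1}{\_})$, for any $f\in F$, and regard the formula $\gamma$ of a diagram as an SL assertion.

\begin{definition}[Mapping Self-Framing Assertions to SL]
For the $i$th entry of a scheme, let
\[
\mathit{cell}_i=
\begin{cases}
\pt{y_i.f_i}{\lambda}{z_i}&\text{if }I_i=\{\lambda\},\\[2pt]
(\pt{y_i.f_i}{1-\lambda}{\_}\wand\false)\wedge(\pt{y_i.f_i}{1}{\_}\to\pt{y_i.f_i}{1}{z_i})&\text{if }I_i=(\lambda,\lambda+1/N).
\end{cases}
\]
For self-framing $A$, define
\[
\toSL(A)=\bigvee_{(s,\gamma)\in\Delta(A)}\exists\bar y\,\bar z.\ \gamma\wedge\bigwedge_i\mathit{cell}_i .
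\]
\end{definition}

\begin{theorem}[The Converse Translation]\label{thm:converse}
For every self-framing TPL assertion $A$, the SL assertion $\toSL(A)$ is computable from $A$. For every state with a finite mask,
\[
H,P,\sigma\models A\iff H\res P,\sigma\mSL\toSL(A).
\]
\end{theorem}
\begin{proof}
Assume that $\gamma$ holds, so that the $\ell_i$ are distinct locations. We claim that $\mathit{cell}_i$ holds in $H\res P$ iff $P[\ell_i]$ is at least some member of $I_i$ and $H[\ell_i]$ is the value of $z_i$. For a singleton level this is the semantics of points-to. For an open level, the first conjunct says that the amount $1-\lambda$ cannot be added at $\ell_i$, that is, $P[\ell_i]>\lambda$. Given this, all extensions hold the value $H[\ell_i]$ at $\ell_i$, and some extension has full permission there. So the second conjunct says that $H[\ell_i]$ is the value of $z_i$. This proves the claim.

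It follows that $\toSL(A)$ holds in $H\res P$ iff $(H,Q,\sigma)$ matches a member of $\Delta(A)$ for some $Q\subseteq P$. By Theorem~\ref{thm:diagrams}, this means that $(H,Q,\sigma)$ is minimal for $A$ for some $Q\subseteq P$. That is equivalent to $H,P,\sigma\models A$.
\end{proof}

\begin{corollary}[Equal Expressiveness]
Over finite masks, SL assertions, self-framing IDF assertions and self-framing TPL assertions define the same sets of states. There are computable translations between all three classes.
\end{corollary}
\begin{proof}
Replacing each $\pt{e.f}{\pi}{e'}$ by the equivalent $\acc(e.f,\pi)*e.f=e'$, as in~\cite{PS12}, maps SL into IDF. The result is self-framing by Theorem~\ref{thm:ps}. IDF is part of TPL, and Theorems~\ref{thm:converse} and~\ref{thm:ps} lead back to SL.
\end{proof}

\subsection{A Small Translation for Chalice Assertions}
Aliasing is identified in~\cite{PS12} as an obstacle even for the syntax that tools support. For Chalice assertions it can be handled cheaply, by adapting Ackermann's elimination of function symbols~\cite{Ackermann54}.

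Given $p$, let $\mathcal E$ be the set of expressions $E.f$ occurring in it, including subexpressions and arguments of $\acc$. Choose a fresh variable $v_E$ for each $E\in\mathcal E$, and put $v_e=e$ for variables and constants. Obtain $p^\circ$ from $p$ by replacing each $\acc(E.f,\pi)$ with $\pt{v_E.f}{\pi}{v_{E.f}}$, and each side $E$ of a comparison with $v_E$.

\begin{proposition}[Quadratic Translation]\label{prop:quadratic}
A self-framing Chalice assertion $p$ is equivalent to the following SL assertion, which has $O(|p|^2)$ symbols:
\[
\exists\bar v.\ p^\circ\ \wedge\bigwedge_{E.f,\,E'.f\in\mathcal E}(v_E=v_{E'}\to v_{E.f}=v_{E'.f})\ \wedge\bigwedge_{E.f\in\mathcal E}(\obj(v_E)\vee v_{E.f}=\Null).
\]
\end{proposition}
\begin{proof}
A guard $B\to{}$ acts as an ordinary conditional. This follows from Lemma~\ref{lem:weak}, since (b) and (c) force $D=\emptyset$ when $A_1$ does not depend on the mask. If $p$ holds, we satisfy the displayed assertion by giving each $v_E$ the value of $E$.

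Conversely, suppose that the displayed assertion holds in $(H,P,\sigma)$, and fix values for $\bar v$. Obtain $H'$ from $H$ by storing $v_{E.f}$ at $(v_E,f)$ whenever $E.f\in\mathcal E$ and $v_E$ is an object. The second conjunct makes this well defined. By induction, using the third conjunct for non-objects, every $E\in\mathcal E$ evaluates to $v_E$ in $H'$.

Let $Q$ be the sum of the permissions demanded by those points-to predicates of $p^\circ$ whose enclosing guards are all true. Since $p^\circ$ holds, $Q\subseteq P$ and $H$ agrees with $H'$ on $\rds(Q)$. The comparisons of $p$ have the same truth values in $H'$ as their counterparts in $p^\circ$, so $H',Q,\sigma\models p$. Self-framing gives $H,Q,\sigma\models p$, and weakening gives $H,P,\sigma\models p$.
\end{proof}

For the example $\acc(x.f,1)*x=y*y.f=4$ of~\cite{PS12}, omitting redundant conjuncts, we obtain
\[
\exists u,v.\ (\pt{x.f}{1}{u}*x=y*v=4)\wedge(x=y\to u=v).
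\]
The translation never has to determine which accessibility predicate frames $y.f$.

\section{Related Work}\label{sec:related}
The closest work is that of Parkinson and Summers~\cite{PS12}, to whom the logic, its semantics and the embedding of SL into IDF are due. Jost and Summers~\cite{JS13} translate a class of VeriFast predicates into Chalice. They treat recursion, which we do not, and their translation again goes from SL to IDF. Spies \emph{et al.}~\cite{Spies25} bring heap-dependent expressions to Iris by extending it with unstable resources. Our target is the unmodified separation logic, for a much simpler language of expressions.

Schwerhoff and Summers~\cite{SS15} added wands to an IDF verifier using ghost operations. Dardinier \emph{et al.}~\cite{DPWMS22} found an unsoundness in that approach to choosing footprints. They gave a sound and complete logic for justifying footprints, and a sound algorithm based on it. Dardinier \emph{et al.}~\cite{DSPSM25} give inhale and exhale a semantics over arbitrary sets of states, and prove two verifier back-ends sound for it. These frameworks allow richer state models and assertions than ours. For TPL, Theorems~\ref{thm:diagrams} and~\ref{thm:vc} add a terminating procedure that describes all minimal footprints, and an exact first-order encoding that needs no hints.

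For classical separation logic, the quantifier-free fragment has a bounded model property~\cite{CYO01}. Its spatial connectives can be eliminated~\cite{Lozes04}, and it can be translated into first-order logic~\cite{CGH05}. Bounding the heaps that a wand must consider is an idea we take from this line of work. With quantifiers, classical separation logic has second-order expressive power~\cite{BDL12}, so our results depend on the intuitionistic semantics. Murali \emph{et al.}~\cite{MBCM26} obtain first-order reasoning with recursive definitions by changing the semantics of separation logic so that formulas have unique heaplets. We keep the semantics fixed and allow many minimal states.

Several of our tools come from elsewhere. Rich heaps are a variant of existentially closed structures, whose quantifier elimination goes back to Winkler~\cite{Winkler75}; see Je\v{r}\'abek~\cite{Jerabek}. The universal case of Lemma~\ref{lem:bound} is an effective bounded-subcover statement, of the kind associated with the absence of Keisler's finite cover property~\cite{Keisler67}. Levels resemble the clock regions of Alur and Dill~\cite{AD94}. Our treatment of open levels is a simple case of substituting infinitesimals, as in Loos and Weispfenning~\cite{LW93}.

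\section{Extensions and Applications}\label{sec:extensions}

\subsubsection*{Universal Quantification}
TPL has no primitive universal quantifier, but one can be added with its usual meaning. It preserves weakening, and Definition~\ref{def:tr} can commute with it because positive formulas are closed under $\forall$. Theorems~\ref{thm:vc} and~\ref{thm:converse} then hold with the same proofs. So the quantifier adds no self-framing properties.

\subsubsection*{Evaluating Footprint Algorithms}
For a self-framing wand $A$, the set $\Delta(A)$ describes every footprint with a minimal set of locations, whatever wands or implications are nested inside $A$. It thus gives an exact reference against which a faster, heuristic algorithm can be compared.

\subsubsection*{Size of the Translations}
The bound in Lemma~\ref{lem:bound} grows very quickly, and nested connectives compound it. We have no elementary bound for the general translations, and do not propose them as an implementation. Nor do we give a test for self-framing, which is a hypothesis on the input. It would be useful to find fragments with wands that admit translations as small as that of Proposition~\ref{prop:quadratic}.

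\subsubsection*{Predicates and Arithmetic}
A list predicate has minimal states of unbounded size, so Theorem~\ref{thm:diagrams} does not extend to recursive predicates. Arithmetic on values would invalidate our use of renamings. Whether SL and self-framing IDF remain equally expressive when both are given these features is a question we leave open.

\appendix
\section{Proofs}
We omit the environment when it is fixed.

\subsection{Proofs of Lemma~\ref{lem:weak} and Theorem~\ref{thm:ps}}\label{app:weak}
\begin{proof}[Proof of Lemma~\ref{lem:weak}]
We first prove (2), assuming (1) for $A_1$ and $A_2$.

Suppose that the local extension $(H',Q)$ refutes the implication, and put $R=P*Q$. Then $D\subseteq\rds(Q)\setminus\rds(P)$, which gives (a). Conditions (b) and (d) are immediate. For $\ell\in D$ we have $R\setminus\ell=P*(Q\setminus\ell)$, so (c) follows from the minimality of $Q$.

Conversely, assume (a)--(d). By (b) and finiteness, there is an inclusion-minimal set $S\subseteq\rds(R-P)$ such that $H',P*((R-P)|_S)\models A_1$. Put $Q=(R-P)|_S$. If $Q'\subseteq Q$ has $\rds(Q')=S'\subsetneq S$, then $Q'\subseteq(R-P)|_{S'}$, so $A_1$ fails with $P*Q'$ by (1). Thus $Q$ is a minimal extension. If some $\ell\in D$ were outside $S$, then (a) would give $P*Q\subseteq R\setminus\ell$, contradicting (c) by (1). So $D\subseteq\rds(Q)\setminus\rds(P)$, and $(H',Q)$ is a local extension. Finally $P*Q\subseteq R$, so $A_2$ fails with $P*Q$ by (d) and (1).

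We now prove (1) by induction on $A$. Atoms, $\wedge$, $\vee$ and $\exists$ are immediate.
\begin{description}
\item[($A_1*A_2$)] Add $P'-P$ to the part of the mask used for $A_2$.
\item[($A_1\wand A_2$)] Suppose that $(H',Q)$ refutes the wand at $P'$. It is also a local extension of $(H,P)$, and the condition on $A_1$ does not mention the current mask. By induction, $A_2$ fails with $P*Q$. So the wand fails at $P$.
\item[($A_1\to A_2$)] By induction, (2) is available. Any $H'$ and $R$ that satisfy its conditions for $P'$ also satisfy them for $P$.\qedhere
\end{description}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ps}]
We use induction on $a$. The splittings of $H\res P$ correspond to those of $P$, so only $\wand$ and $\to$ need an argument. If $(H',Q)$ refutes either connective in TPL, then $H'\res Q$ refutes it in the standard semantics, by induction.

Conversely, let $h'$ refute it at $h=H\res P$. Delete locations from $h'$ for as long as the antecedent remains true, in $h'$ for a wand and in $h*h'$ for an implication. The consequent remains false in $h*h'$. Let $Q$ be the mask of the resulting $h'$, and let $H'$ be $H$ overwritten with its values. Then $(H',Q)$ is a local extension. By induction and weakening, it is minimal and refutes the connective in TPL.
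\end{proof}

\subsection{Proof of Proposition~\ref{prop:needfinite}}\label{app:finite}
\begin{proof}
For distinct fields $f,g$, let
\[
b=\pt{x.g}{1}{\_}\wand\exists v.\,\exists y.\,(\pt{x.g}{1}{v}*\pt{y.f}{1}{v}),\qquad a=b\wand\false .
\]
Suppose that $x$ denotes an object. In both semantics, $b$ holds iff either $P[x,g]>0$, or every value is stored in some $f$-field to which full permission is held.

We claim that, in both semantics, $a$ holds iff $P[x,g]=1$ and $Z=\{o\in O\mid P[o,f]=0\}$ is finite. If $P[x,g]<1$, a small amount at $(x,g)$ refutes $a$. If $Z$ is infinite, then $a$ is refuted by full permission to $Z\times\{f\}$, with each value stored exactly once. Both refutations are minimal for $b$. In the remaining case, a compatible mask is zero at $(x,g)$ and is $1$ on only finitely many $f$-fields, so it cannot satisfy $b$. This proves the claim.

Deleting one $f$-field never falsifies $a$, so $a$ has no minimal states. In TPL, $\neg a$ therefore holds with the empty mask. It fails with the mask that is $1$ everywhere. Its truth does not depend on $H$, so it is self-framing. (If $x$ is not an object, then $b$ and $\neg a$ always hold.)

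(1) In the standard semantics $\neg a$ fails in the empty heap, since $a$ is satisfiable. This contradicts Theorem~\ref{thm:ps}. With the full mask, $\true*\neg a$ holds in TPL and $\neg a$ does not. This contradicts~\eqref{eq:old} for $\exhale\ \true$.

(2) The TPL assertion $\neg a$ is not preserved when permissions are added, whereas the standard semantics of every SL assertion is.

(3) By the claim, $a*\true$ is equivalent to $a$. Take the heap that is $\Null$ everywhere, and masks that are $0$ on $Z\times\{f\}$ and $1$ elsewhere, with $x\notin Z$. A formula of quantifier rank $r$ cannot distinguish a finite $Z$ with at least $r$ elements from an infinite, co-infinite one. The assertion $a$ does distinguish them.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ops}}\label{app:ops}
\begin{proof}
For the five operations on masks, we replace each permission atom $\alpha=(\PP[t,f]\rhd\theta)$, where $\rhd$ is $\ge$ or $>$, by
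\[
\bigvee_{i:\,f_i=f}(t=y_i\wedge\alpha_i)\ \vee\ \Bigl(\alpha_0\wedge\bigwedge_{i:\,f_i=f}t\ne y_i\Bigr)
\]
for suitable positive $\alpha_0,\alpha_i$. The truth value of $q\rhd\theta$ is the same for all $q\in I_i$; call it $\tau_i$. Let $\tau_0$ be the truth value of $0\rhd\theta$, and let $\lambda_i=\inf I_i$. We use the following replacements:
\[
\begin{array}{l|l|l}
&\alpha_0&\alpha_i\\\hline
\phi^s&\tau_0&\tau_i\\
\phi^{\sqcup s}&\alpha&\alpha\vee\tau_i\\
\phi^{\setminus j}&\alpha&\tau_0\text{ if }i=j;\quad\alpha\text{ otherwise}\\
\phi^{-s}&\alpha&\PP[t,f]\rhd\theta+\lambda_i\text{ if $I_i$ is a singleton};\quad\PP[t,f]>\theta+\lambda_i\text{ otherwise}\\
\phi^{+s}&\alpha&\PP[t,f]\rhd\theta-\lambda_i\text{ if $I_i$ is a singleton};\quad\PP[t,f]\ge\theta-\lambda_i\text{ otherwise}
\end{array}
\]
The first three are applied to $\phi$, and are correct atom by atom. The last two are applied, respectively, to
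\[
\phi_-=\phi\wedge\bigwedge_i\PP[y_i,f_i]\ge0\qquad\text{and}\qquad\phi_+=\phi\vee\bigvee_i\PP[y_i,f_i]>1 .
\]

To justify them, temporarily allow $\PP$ to denote any rational-valued map. For rational $0<\varepsilon<1/N$, let $Q_\varepsilon$ be the instance with amount $\lambda_i$ at singleton levels and $\lambda_i+\varepsilon$ at open levels. For fixed $p,\lambda,\theta$ and all sufficiently small $\varepsilon$,
\[
p-\lambda-\varepsilon\rhd\theta\iff p>\theta+\lambda,\qquad\qquad p+\lambda+\varepsilon\rhd\theta\iff p\ge\theta-\lambda .
\]
Only finitely many amounts $P[\ell_i]$ and thresholds $\theta$ are involved. So the following two statements hold for all sufficiently small $\varepsilon$:
\begin{itemize}
\item $\phi^{-s}$ holds with $P$ iff $\phi_-$ holds with $P-Q_\varepsilon$, that is, iff $Q_\varepsilon\subseteq P$ and $\phi$ holds with $P-Q_\varepsilon$;
\item $\phi^{+s}$ holds with $P$ iff $\phi_+$ holds with $P+Q_\varepsilon$, that is, iff $Q_\varepsilon\perp P$ implies that $\phi$ holds with $P*Q_\varepsilon$.
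\end{itemize}
Each $Q_\varepsilon$ is an instance, and every instance $Q$ satisfies $Q_\varepsilon\subseteq Q$ for small $\varepsilon$. If $Q\subseteq P$ and $\phi$ holds with $P-Q$, the same is true of these $Q_\varepsilon$, by positivity. Likewise, if $Q\perp P$ and $\phi$ fails with $P*Q$, the same is true of these $Q_\varepsilon$. This gives the stated meanings.

For $[J]\phi$, rewrite terms from the inside out. Once $t$ has become $t'$, the term $\HH[t,f]$ becomes a conditional term. Its value is $z_i$ if $t'=y_i$ for some $i\in J$ with $f_i=f$, and $\HH[t',f]$ otherwise. Expanding the conditionals turns each literal or atom into a disjunction of literals or atoms of the same kind, guarded by conjunctions of heap literals. The result is positive.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rich}}\label{app:rich}
\begin{proof}
(1) Up to the choice of names there are countably many requests. List them so that each occurs infinitely often. At each stage, assign to the names objects that were not assigned at an earlier stage, and set their fields as requested. Set all remaining locations to $\Null$. Each request then has infinitely many solutions with pairwise disjoint images, and one of them avoids any given finite set.

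After finitely many locations are changed, a solution that avoids their receivers is still a solution. A renaming carries requests and their solutions to requests and their solutions.

(2) It suffices to eliminate $\exists w$ in front of a quantifier-free formula. Call a term \emph{external} if it contains no bound variable. Name each compound non-external subterm by a further existential variable, and pass to disjunctive normal form. It then suffices to treat $\exists\bar w.\,\psi$, where $\psi$ is a conjunction of
\begin{itemize}
\item heap literals whose arguments are bound variables or external terms, and
\item \emph{edges} $\HH[w,f]=t$, with $w$ bound and $t$ a bound variable or an external term.
\end{itemize}
By splitting cases, we may assume that $\psi$ contains $\obj(w)$ or $\neg\obj(w)$ for each bound $w$. Apply the following equivalences for as long as possible:
\begin{itemize}
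\item If a literal other than an edge equates a bound variable $w$ with a different term $t$, substitute $t$ for $w$ and drop its quantifier. If $t$ is external, edges from $w$ become ordinary literals.
\item Given two edges $\HH[w,f]=t$ and $\HH[w,f]=t'$, replace the second by $t=t'$.
\item Given $\neg\obj(w)$, replace an edge $\HH[w,f]=t$ by $t=\Null$.
\end{itemize}
Each step lowers the total number of bound variables and edges, so the process stops. If the result contains $w\ne w$, or both $\obj(w)$ and $\neg\obj(w)$, it is equivalent to false.

Otherwise, the conjuncts that mention bound variables are trivial equations, disequations between different terms, consistent sort literals, and edges. There is at most one edge for each variable and field, and every edge starts at a variable required to be an object. In a rich heap these conjuncts can always be satisfied. Let $U$ be the set of values of the external terms. Give the non-object variables distinct integers outside $U$. The edges now form a request whose names are the object variables, and we take a solution avoiding $U$. Hence $\exists\bar w.\,\psi$ is equivalent to the conjunction of the remaining conjuncts, which mention no bound variable.

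(3) Apply (2). The constants in $K$ are not objects, so each closed compound term denotes $\Null$. A closed quantifier-free formula can therefore be evaluated without reference to the heap.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bound}}\label{app:bound}
\begin{proof}
Call $W\subseteq\rds(P)\cap(O\times F)$ a \emph{footprint} of a formula if the formula holds with $P|_W$. We use induction on the formula. Take the bound $0$ for heap literals and $1$ for permission atoms. Take the sum of the bounds for $\wedge$, their maximum for $\vee$, and the same bound for $\exists$. These are correct by positivity.

Now consider $\forall x.\,\phi$, and let $k=k(\phi)$. For each of the finitely many schemes $s$ of length at most $k$, use Lemma~\ref{lem:rich}(2) to compute a quantifier-free equivalent of $\phi^s$. Let $d$ bound the nesting depth of $\HH$ in all these formulas. Let $m$ be the number of words over $F$ of length at most $d$, including the empty word.

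Fix a state $(H,P,\sigma)$ that satisfies $\forall x.\,\phi$, with $H$ rich. We use the following notation:
\begin{itemize}
\item $\hat v$ is the $m$-tuple of values reached in $H$ from the value $v$ along these words.
\item $\cl_j(C)$ is the set of values reachable from $C$ in at most $j$ steps along fields in $F$.
\item $\rec(W)$ is the set of receivers of the locations in $W$.
\item $C_0=\cl_d(K\cup G)$, where $G$ is the set of values of the free variables of $\forall x.\,\phi$.
\item $U=C_0\cup\cl_d(\rec(\rds(P)))$. This set is finite because $\rds(P)$ is.
\end{itemize}
For finite $C\subseteq V$, the \emph{$C$-type} of $v$ records which entries of $\hat v$ are objects, which are equal to each other, and which are equal to which members of $C$. There are at most $(|C|+2m)^m$ such types. Call $v$ \emph{$C$-remote} if every entry of $\hat v$ that lies in $U$ lies in $C$.

\medskip\noindent\emph{Step 1: types determine truth.}
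Let $W\subseteq\rds(P)\cap(O\times F)$ have at most $k$ elements, and put $Y=C_0\cup\cl_d(\rec(W))$. Then the truth of $\phi$ in $(H,P|_W,\sigma[x\mapsto v])$ depends only on the $Y$-type of $v$. Indeed, $P|_W$ is an instance of a scheme $s$ of length at most $k$, with $\bar y$ denoting the receivers of $W$. In the quantifier-free equivalent of $\phi^s$, each term is built from a single variable or constant. It therefore denotes either a particular entry of $\hat v$, or a member of $Y$ that does not depend on $v$.

\medskip\noindent\emph{Step 2: construction of the footprint.}
For $i=0,\dots,m$ we define $C_{i+1}\supseteq C_i$. For each $C_i$-type that is realised by a $C_i$-remote value, choose one such value. Let $T_i$ be the set of chosen values. For each $v\in T_i$, the induction hypothesis gives a footprint $W_{i,v}$ of $\phi$ at $x=v$ with at most $k$ elements. Put
\[
C_{i+1}=\cl_1(C_i)\cup\bigcup_{v\in T_i}\cl_d(\rec(W_{i,v})),\qquad\qquad W^*=\bigcup_{i\le m}\ \bigcup_{v\in T_i}W_{i,v}.
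\]
Let $r$ be the number of free variables of $\forall x.\,\phi$, and define
\[
c_0=m(|K|+r),\qquad t_i=(c_i+2m)^m,\qquad c_{i+1}=(1+|F|)c_i+mkt_i .
\]
By induction, $|C_i|\le c_i$ and $|T_i|\le t_i$. Thus $|W^*|\le k(t_0+\dots+t_m)$. This number is computable and independent of the state, and we take it as $k(\forall x.\,\phi)$.

It remains to show that $\phi$ holds with $P|_{W^*}$ at an arbitrary value $x=u$. The $m+1$ sets $C_{i+1}\setminus C_i$ are disjoint, and $\hat u$ has $m$ entries. So we can fix $i\le m$ such that
\begin{equation}\label{eq:gap}
\text{every entry of $\hat u$ that lies in $C_{i+1}$ lies in $C_i$.}
\end{equation}

\medskip\noindent\emph{Step 3: the $C_i$-type of $u$ is realised by a $C_i$-remote value.}
Let $X$ be the set of entries of $\hat u$ outside $C_i$. We define an injection $\rho$ on $C_i\cup X$. It is the identity on $C_i$. It sends the non-objects in $X$ to distinct integers outside $U\cup C_i$. For the objects in $X$, we apply richness to a request with one name for each of them. This gives distinct objects outside $U\cup C_i$ as their images, such that
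\begin{equation}\label{eq:commute}
H[\rho(w),f]=\rho(H[w,f])
\end{equation}
whenever $w\in X\cap O$, $f\in F$ and $H[w,f]\in C_i\cup X$.

In fact~\eqref{eq:commute} holds whenever $f\in F$ and both $w$ and $H[w,f]$ are entries of $\hat u$. If $w\in X\cap O$, we have just arranged this. If $w\in X\setminus O$, both sides are $\Null$, which lies in $C_0$. If $w\in C_i$, then $H[w,f]\in C_{i+1}$, so $H[w,f]\in C_i$ by~\eqref{eq:gap}, and $\rho$ fixes both values.

By induction on the length of words, the tuple of $\rho(u)$ is therefore the image of $\hat u$ under $\rho$. The map $\rho$ is injective, preserves objects and non-objects, fixes $C_i$, and sends $X$ outside $U\cup C_i$. So $\rho(u)$ is $C_i$-remote and has the same $C_i$-type as $u$.

\medskip\noindent\emph{Step 4: transfer to $u$.}
By Step 3, some $v\in T_i$ has the same $C_i$-type as $u$. Let $Y=C_0\cup\cl_d(\rec(W_{i,v}))$, and note that $Y\subseteq U\cap C_{i+1}$. An entry of $\hat v$ in $Y$ lies in $C_i$, because $v$ is $C_i$-remote. An entry of $\hat u$ in $Y$ lies in $C_i$ by~\eqref{eq:gap}. In either case the corresponding entry of the other tuple has the same value, since the $C_i$-types agree. Hence $u$ and $v$ have the same $Y$-type.

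By Step 1, $\phi$ holds at $x=u$ with $P|_{W_{i,v}}$. By positivity, it holds with $P|_{W^*}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rich}}\label{app:tr}
\begin{proof}
We use induction on $A$, for all rich heaps at once. Atoms, $\wedge$, $\vee$ and $\exists$ are immediate. In the other cases, let $\phi_i=\tr{A_i}$ and $k=k(\phi_1)$. By Lemma~\ref{lem:rich}(1), the induction hypothesis and Lemma~\ref{lem:bound} apply to every heap that differs from $H$ at finitely many locations. We use the meanings given in Lemma~\ref{lem:ops} throughout.

\medskip\noindent\textbf{($A_1*A_2$)}
Suppose that $P=P_1*P_2$ witnesses the assertion. By Lemma~\ref{lem:bound}, $A_1$ holds with some $Q\subseteq P_1$ that is an instance of a scheme $s$ of length at most $k$. Then $\phi_1^s$ holds. Since $P-Q\supseteq P_2$, so does $\phi_2^{-s}$.

Conversely, suppose that a disjunct of the translation holds. Then $\phi_2^{-s}$ supplies an instance $Q\subseteq P$ such that $A_2$ holds with $P-Q$. By $\phi_1^s$, the assertion $A_1$ holds with this $Q$.

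\medskip\noindent\textbf{($A_1\wand A_2$)}
Suppose that the translation fails for some $s$, $J$ and values of $\bar y,\bar z$. Then $\ok_s$ holds, and $P[\ell_i]=0$ for $i\in J$. Let $H'$ be the heap after the update $[J]$. In $H'$, the formula $\Min_s(\phi_1)$ holds and $\phi_2^{+s}$ fails. The latter gives an instance $Q\perp P$ with $H',P*Q\not\models A_2$. The former shows that $(H',Q)$ is minimal for $A_1$. Since $(H',Q)$ is a local extension, the wand fails.

Conversely, let $(H',Q)$ refute the wand. The heap $H'$ is rich. By Lemma~\ref{lem:bound} and minimality, $Q$ is an instance of a scheme $s$ of length at most $k$. Let $J=\{i\mid P[\ell_i]=0\}$, and give $z_i$ the value $H'[\ell_i]$. The update $[J]$ then produces $H'$, where $\Min_s(\phi_1)$ holds and $\phi_2^{+s}$ fails. So the translation fails.

\medskip\noindent\textbf{($A_1\to A_2$)}
Suppose that the translation fails for some $s$, $J$ and values of $\bar y,\bar z$. Let $H'$ be the heap after the update $[J]$, let $Q$ be any instance of $s$, and put $R=P\sqcup Q$. The set $D$ on which $H'$ and $H$ differ is contained in $\{\ell_j\mid j\in J\}$. This gives condition (a) of Lemma~\ref{lem:weak}(2). Condition (b) follows from $\phi_1^s$ and weakening. Condition (c) follows from the failure of each $(\phi_1^{\setminus j})^{\sqcup s}$, and (d) from the failure of $\phi_2^{\sqcup s}$. So the implication fails.

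Conversely, let $H'$, $R$ and $D$ satisfy (a)--(d). Conditions (b) and (c) give $D\subseteq\rds(R)$, so $D$ is finite and $H'$ is rich. By Lemma~\ref{lem:bound}, $H',Q\models A_1$ for some $Q\subseteq R$ that is an instance of a scheme $s$ of length at most $k$. Each $\ell\in D$ lies in $\rds(Q)$, since otherwise $Q\subseteq R\setminus\ell$, contradicting (c) by weakening.

Let $J=\{j\mid\ell_j\in D\}$, and give $z_i$ the value $H'[\ell_i]$. Then $P[\ell_j]=0$ for $j\in J$ by (a). The update $[J]$ produces $H'$, where $\phi_1^s$ holds. Since $P\sqcup Q\subseteq R$, conditions (c) and (d) and weakening show that each $(\phi_1^{\setminus j})^{\sqcup s}$ with $j\in J$ fails in $H'$, and that $\phi_2^{\sqcup s}$ fails there too. So the translation fails.
\end{proof}

\end{document}
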